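# Identification of Finite Dimensional Lévy Systems from Two Consecutive Outputs

Claude

*Autonomous unpublished manuscript*

A Lévy system is a finite dimensional linear system whose input is the sequence of increments of a Lévy process. The empirical characteristic function (ECF) method for dependent data fits the law of blocks of $r$ consecutive outputs. We ask how short these blocks can be. With Gaussian noise, a system of order $p$ requires $r\ge 2p+1$. We show that if the noise has jumps and finite moments, then $r=2$ suffices for every order $p\ge2$, under an explicit condition that almost every system satisfies. Neither a noise model nor inverse stability is needed. We construct an ECF score from which the noise law cancels, and obtain a $\sqrt N$-consistent, asymptotically normal estimator. For the usual jump processes of finite variation, a second stage outperforms the prediction error method by an unbounded factor as the sampling interval shrinks. Blocks of length one do not suffice when the noise law is arbitrary, but within the skewed CGMY family they determine both the dynamics and the noise.

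## 1 Introduction

Linear systems driven by Lévy processes describe data that show both dependence and sudden large moves. Their noise is usually specified by its characteristic function, which makes ECF methods natural. Gerencsér and Mánfay [1] invert the system and apply the ECF method to the estimated innovations. This requires inverse stability, a parametric noise model and an unbroken record. They also discuss the older method of fitting the joint characteristic function of blocks of raw outputs [3, 4], and develop it in [2]. The block length is fixed there without being specified. The objective of this paper is to find the shortest block length that identifies the system.

In general treatments of the block method, identifiability is a hypothesis, see [2, Condition 6.1] and [5]. Ljungdahl and Podolskij [6] verify it, with blocks of length two or three, for several moving averages with stable noise and a few parameters. Cumulant methods identify non-Gaussian ARMA systems of any order [7, 8], but they use a range of lags that grows with the order. Recke et al. [9] and Recke and Hansen [10] identify non-Gaussian systems from a stationary law, but they observe the whole state vector. We know of no earlier result in which a fixed number of scalar outputs identifies systems of all orders with unknown noise.

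Our starting point is classical. A non-Gaussian linear form retains information on the unordered collection of its coefficients, see Marcinkiewicz [11] and Kagan, Linnik and Rao [12]. Here the noise is unknown, there are infinitely many coefficients, and their order has to be recovered. We recover it using Schmidt's theorem on the zeros of recurrence sequences [13].

Theorem 5.1 shows that blocks of length two identify the system. Theorems 6.1 and 7.1 give the errors of a two-stage estimator based on these blocks. Example 2.2 and Theorem 8.1 treat blocks of length one.

### 1.1 Lévy systems and their blocks

Let $Z$ be a zero mean Lévy process with Gaussian variance $\sigma^2\ge0$ and Lévy measure $\nu$. Let $\Delta Z_n$, $n\in\mathbb Z$, be its increments over intervals of length $\tau$. Fix $p\ge2$ and consider

$$
y_n=\sum_{k\ge0}h_k(\theta^*)\,\Delta Z_{n-k},\qquad \sum_{k\ge0}h_k(\theta)z^k=1+\frac{b(z)}{a(z)},
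$$

where $a(z)=1+a_1z+\dots+a_pz^p$ and $b(z)=b_1z+\dots+b_pz^p$. The parameter $\theta\in\mathbb R^{2p}$ collects the coefficients. Writing $a(z)=\prod(1-\lambda_iz)$, we call the $\lambda_i$ the poles. Let $\Theta$ be the open set on which all $|\lambda_i|<1$. It contains every stable system of order at most $p$ with $h_0=1$.

Put $h_{-1}=0$ and $w_k(\theta)=(h_{k-1}(\theta),h_k(\theta))$. We omit the argument when it is $\theta^*$. The block of length two is

$$
X_n=(y_{n-1},y_n)=\sum_{k\ge0}w_k\,\Delta Z_{n-k}.
$$

**Condition 1.1.** At $\theta^*$ the polynomials $a,b$ are coprime, $a_p\ne0$, $b_1\ne0$, and no quotient of two distinct poles is a root of unity.

This condition holds outside countably many algebraic hypersurfaces. It allows complex and multiple poles, and unstable zeros. Note that $h_1=b_1$.

**Condition 1.2.** We have $\nu\ne0$, and $\int_{|x|>1}e^{\delta|x|}\nu(dx)<\infty$ for some $\delta>0$.

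Under this condition the function

$$
\Psi(t)=-\log|\mathbb E e^{itZ_1}|=\frac{\sigma^2t^2}2+\int(1-\cos tx)\,\nu(dx)
$$

is even and extends analytically to a strip around the real axis. It satisfies $0\le\Psi(t)\le Ct^2$. Its Taylor coefficients of all even orders $m\ge2$ are nonzero, since $\int x^m\nu(dx)>0$.

## 2 Examples in which short blocks fail

**Example 2.1 (Gaussian noise).** The law of a block of length $r$ is given by $r$ autocovariances. These are analytic functions of the $2p+1$ unknowns $(\theta,\sigma^2)$. By the constant rank theorem, almost every system is unidentifiable if $r\le2p$.

**Example 2.2 (length one).** The CGMY process [14] has $\sigma=0$ and

$$
\nu(dx)=C|x|^{-1-Y}\left(e^{-G|x|}\mathbf 1_{x<0}+e^{-Mx}\mathbf 1_{x>0}\right)dx,
$$

with $C,G,M>0$ and $Y<2$. The case $Y=0$ is the variance gamma process. Write $D_c\nu$ for the image of $\nu$ under $x\mapsto cx$, with $D_0\nu=0$.

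Let $Y>0$. Then $D_c\nu\le c^Y\nu$ for $0\le c\le1$, and the same inequality holds for $\nu'=\sum_kD_{h_k}\nu$. Take any system whose impulse response satisfies $g_l\ge0$ and $s=\sum_{l\ge1}g_l^Y<1$. With $T=\sum_{l\ge1}D_{g_l}$ we have $T\nu'\le s\nu'$. Hence

$$
\tilde\nu=\sum_{j\ge0}T^{2j}(\nu'-T\nu')
$$

is a Lévy measure satisfying Condition 1.2, and $\sum_{l\ge0}D_{g_l}\tilde\nu=\nu'$. So the second system, driven by $\tilde\nu$, gives $y_n$ the same law. Thus no system is identified by blocks of length one for all noise laws, even among systems satisfying Condition 1.1.

**Example 2.3 (the role of Condition 1.1).** The systems

$$
1+\frac{xz+xz^2+x'z^3+xz^4}{1-\lambda z^4}\qquad\text{and}\qquad1+\frac{xz+x'z^2+xz^3+xz^4}{1-\lambda z^4}
$$

have the same vectors $w_k$ in a different order. They therefore give $X_n$ the same law for every noise. The cases $\lambda\neq0$ and $\lambda=0$ show that neither the requirement on roots of unity nor $a_p\ne0$ can be dropped. For $p\ge3$, the systems $1+z^2/a(z)$ and $1+z^3/a(z)$ show the same for $b_1\ne0$.

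## 3 Two-stage method

Let $\varphi$ be the characteristic function of $X_n$. It has no zeros, and

$$
L(u)=-\log|\varphi(u)|=\tau\sum_k\Psi(\langle u,w_k\rangle),\qquad u\in\mathbb R^2.
$$

Define the score

$$
S(u,\theta)=\sum_{l\ge0}L\big(h_l(\theta)u\big)-\sum_{k\ge0}L\big(0,\langle u,w_k(\theta)\rangle\big).\tag{1}
$$

It is computed from $\theta$ and the law of $X_n$ alone. Substituting the formula for $L$ gives

$$
S(u,\theta)=\tau\sum_{k,l}\Big[\Psi\big(h_l(\theta)\langle u,w_k\rangle\big)-\Psi\big(h_l\langle u,w_k(\theta)\rangle\big)\Big].\tag{2}
$$

Therefore $S(u,\theta^*)=0$ for every $u$ and every noise law. A similar exchange of two filters underlies the cross-relation method for multichannel systems [15].

Let $\varphi_N(u)=N^{-1}\sum_{n=1}^Ne^{i\langle u,X_n\rangle}$. Define $S_N$ by (1), with $L_N=-\log|\varphi_N|$ in place of $L$. Let $D\subset\Theta$ be compact with $\theta^*$ in its interior, and define $w^\perp$ by $\langle w^\perp,x\rangle=\det(w,x)$. The method is as follows.

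1. Choose $v_1,\dots,v_{2p+1}\in\mathbb R^2$. Obtain $\hat\theta_N$ by minimizing $\sum_jS_N(v_j,\theta)^2$ over $D$.
2. Choose an integer $K$ and a number $U>0$, and form the frequencies
$$\hat u_{ij}=U\,w_i(\hat\theta_N)^\perp+v_j,\qquad 0\le i\le K,\quad1\le j\le 2p+1.$$
Let $\mathbf s_N$ have entries $S_N(\hat u_{ij},\hat\theta_N)$, and let $J_N$ have rows $\partial_\theta S_N(\hat u_{ij},\hat\theta_N)$. Re-estimate $\theta^*$ by
$$\hat{\hat\theta}_N=\hat\theta_N-(J_N^TJ_N)^{-1}J_N^T\mathbf s_N.$$

Under the hypotheses of our theorems these steps are almost surely well defined for large $N$.

## 4 A summary of results on power sums and recurrence sequences

The first lemma is the elementary device behind Marcinkiewicz's theorem on linear forms.

**Lemma 4.1.** *Let $x_i\to0$ be real numbers and let $\sum|\gamma_i|x_i^2<\infty$. If $\sum_i\gamma_i|x_i|^m=0$ for arbitrarily large $m$, then $\sum_{i:|x_i|=x}\gamma_i=0$ for every $x>0$.*

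Indeed, otherwise the largest $x$ for which the conclusion fails would dominate the sum as $m\to\infty$.

A *recurrence sequence* is a sequence $f_k=\sum_iP_i(k)\lambda_i^k$, $k\in\mathbb Z$, with distinct nonzero complex roots $\lambda_i$ and nonzero polynomials $P_i$. This representation is unique. The *order* of $f$ is $\sum_i(1+\deg P_i)$. We call $f$ *stable* if all $|\lambda_i|<1$. We call it *nondegenerate* if $f\ne0$ and no quotient of distinct roots is a root of unity.

**Theorem 4.1 (Schmidt [13]).** *For every $t$ there is a number $B(t)$ such that every nondegenerate recurrence sequence of order at most $t$ has at most $B(t)$ zeros.*

We say that a statement holds for *most* $k$ if the positive integers where it fails have density zero.

**Lemma 4.2.** *If $f$ is nondegenerate and $\rho=\max|\lambda_i|$, then $k^{-1}\log|f_k|\to\log\rho$ along a set of density one.*

A *matching* of two recurrence sequences $f,g$ is an identity

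$$
g_{l_0+\alpha t}=c\,f_{k_0+\beta t}\qquad(t\in\mathbb Z),\tag{3}
$$

where $c\ne0$ and $\alpha,\beta$ are positive integers. Its *line* is the straight line in the $(k,l)$-plane through the points $(k_0+\beta t,l_0+\alpha t)$.

**Lemma 4.3.** *Let $f$ be stable and nondegenerate of order $p\ge2$, and let $g$ be stable of order at most $p$.*

*(i) Let $c\ne0$. Let $E$ be a set of solutions $(k,l)$ of $g_l=cf_k$ in positive integers, whose first coordinates have positive upper density. Then (3) holds for some $(k_0,l_0)\in E$ and some $\alpha,\beta$.*

*(ii) If a matching exists, then $g$ is nondegenerate of order $p$. All matchings, whatever their factors $c$, have the same line $\Lambda$.*

*(iii) If in (i) we also have $g_{l-1}=cf_{k-1}$ on $E$, then there is an integer $d$ with $g_{k+d}=cf_k$ for all $k$.*

Lemmas 4.2 and 4.3 are proved in the Appendix. Common values of recurrence sequences were studied in depth by Laurent [16] and by Schlickewei and Schmidt [17]. Part (i) is a positive-density statement of that kind, for which we give a direct proof.

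Applying (i) to the solutions off $\Lambda$ gives the following consequence.

**Corollary 4.1.** *In case (ii), fix $c\neq0$. For most $k$, every solution $l\ge1$ of $g_l=cf_k$ has $(k,l)\in\Lambda$. In particular, for most $k$ the equation $f_l=cf_k$ has no solution $l\ge1$ with $l\ne k$.*

These results apply to impulse responses by partial fractions. Under Condition 1.1, $h_k$ agrees for $k\ge1$ with a stable nondegenerate sequence $f_k$ of order $p$, and $f_0=-b_p/a_p$. For any $\theta\in\Theta$, the sequence $h_l(\theta)$ agrees for $l>p$ with a stable recurrence sequence of order at most $p$, possibly zero. If that order is $p$, the agreement holds for all $l\ge1$. By Theorem 4.1 and Corollary 4.1,

$$
\text{for most }k,\quad h_k\ne0\ \text{ and }\ |h_l|\ne|h_k|\ \text{ for all }l\ge0,\ l\ne k.\tag{4}
$$

## 5 Identifiability from blocks of length two

**Theorem 5.1.** *Let $\theta^*$ satisfy Condition 1.1 and let $\theta\in\Theta$ be arbitrary. Drive the two systems by i.i.d. sequences with finite moments of all orders, the first of which is non-Gaussian. If $X_n$ has the same law in both systems, then $\theta=\theta^*$. If both noises are Lévy increments satisfying Condition 1.2, then they also have the same law.*

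Write $g_l=h_l(\theta)$ and $\tilde w_l=w_l(\theta)$. The main step involves no probability.

**Lemma 5.1.** *Under Condition 1.1, suppose that for infinitely many even $m$*

$$
\sum_{k,l}\langle u,g_lw_k\rangle^m=\sum_{k,l}\langle u,h_k\tilde w_l\rangle^m\qquad\text{for all }u\in\mathbb R^2.\tag{5}
$$

*Then $\theta=\theta^*$.*

**Proof.** *Step 1: equality of two families of vectors.* Choose $u$ outside countably many lines, so that $|\langle u,z\rangle|$ is nonzero and determines $\pm z$ for each nonzero vector $z$ in (5). By Lemma 4.1, for every $z\ne0$,

$$
\#\{(k,l):g_lw_k=\pm z\}=\#\{(k,l):h_k\tilde w_l=\pm z\}.\tag{6}
$$

In particular, (5) holds for every even $m\ge2$.

Call $k$ *extremal* if $w_k\ne0$ and no $w_j$ on the line $\mathbb Rw_k$ is longer. Compare the longest vectors of the two families in (6) on this line. We find that for each extremal $k$ there is an $l$ with

$$
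\tilde w_l=\pm c_0w_k,\qquad c_0=\max_j|g_j|\big/\max_j|h_j|.\tag{7}
$$

*Step 2: the tails agree up to shift and scale.* For $u\ne0$, the sequence $u_1f_{k-1}+u_2f_k$ is not identically zero, because $f$ has order at least two. Its roots are among those of $f$. By Theorem 4.1, each line through the origin contains $w_k$ for at most $B=B(p)+2$ indices $k$.

By Lemma 4.2, all but $o(n)$ indices $k\le n$ satisfy $|w_k|\ge\rho^{2n}$. For large $n$ these vectors occupy at least $n/(2B)$ lines. Each of these lines has an extremal index at most $3n$, since $|w_k|<\rho^{2n}$ for $k>3n$. So the extremal indices have positive upper density.

One sign in (7) then occurs with positive upper density. Also $l\to\infty$ in (7) as $k\to\infty$, since $0\ne\tilde w_l\to0$. Lemma 4.3(iii) gives an integer $d$ and $c=\pm c_0$ with

$$
g_{k+d}=c\,h_k\qquad\text{whenever }k\ge1\text{ and }k+d\ge1.\tag{8}
$$

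*Step 3: the shift and scale are trivial.* By (8), $\tilde w_{k+d}=cw_k$ apart from finitely many initial vectors on each side. The $w_k$ occupy infinitely many lines, so some occupied line contains no nonzero initial vector. Summing $|z|^m$ over this line with the multiplicities (6) yields

$$
\sum_lg_l^m=c^m\sum_kh_k^m\qquad(m=2,4,\dots).
$$

Cancel the terms paired by (8). If $d<0$, we get $1=c^m\sum_{k=0}^{-d}h_k^m$. This contradicts Lemma 4.1, since $h_0h_1\ne0$. Hence $d\ge0$ and $\sum_{l=0}^dg_l^m=c^m$. As $g_0=1$, Lemma 4.1 gives $|c|=1$ and $g_1=\dots=g_d=0$.

Now $\sum g_l^2=\sum h_k^2$. The coefficient of $u_1u_2$ in (5) with $m=2$ gives $\sum h_{k-1}h_k=\sum g_{l-1}g_l$. Cancelling once more, we obtain

$$
h_1=\sum_{l=1}^{d+1}g_{l-1}g_l.
$$

The right side is $0$ if $d>0$, and $ch_1$ if $d=0$. So $d=0$, $c=1$ and $g=h$. Since $a,b$ are coprime and $a_p\neq0$, this gives $\theta=\theta^*$. ∎

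**Proof of Theorem 5.1.** Let $\kappa_m,\tilde\kappa_m$ be the cumulants of the two noises. Infinitely many even $\kappa_m$ are nonzero. Otherwise the symmetrized noise would have characteristic function $e^P$ with $P$ a polynomial, and the theorems of Marcinkiewicz and Cramér would make the noise Gaussian. Equating the cumulants of $\langle u,X_n\rangle$ gives

$$
\kappa_m\sum_k\langle u,w_k\rangle^m=\tilde\kappa_m\sum_l\langle u,\tilde w_l\rangle^m.
$$

For even $m$ with $\kappa_m\ne0$, divide by the same identity at $u=(0,1)$. This gives (5), so $\theta=\theta^*$.

It follows that $(\kappa_m-\tilde\kappa_m)\sum_kh_k^m=0$ for all $m$. The sum is positive for even $m$. By (4) and Lemma 4.1 it vanishes for only finitely many odd $m$. Under Condition 1.2 the two characteristic exponents are analytic, so they differ by a polynomial. Their second derivatives are bounded, so its degree is at most two. The means and variances agree, so the polynomial is zero. ∎

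## 6 The estimation error of the first stage

Let $\mathbf S_N(\theta)$ have entries $S_N(v_j,\theta)$, and let $J$ have rows $\partial_\theta S(v_j,\theta^*)$.

**Theorem 6.1.** *Under Conditions 1.1 and 1.2, for almost every $(v_1,\dots,v_{2p+1})$, the matrix $J$ has rank $2p$, $\hat\theta_N\to\theta^*$ almost surely, and*

$$
\hat\theta_N-\theta^*=-(J^TJ)^{-1}J^T\mathbf S_N(\theta^*)+o_P(N^{-1/2}).
$$

*Moreover, $\sqrt N(\hat\theta_N-\theta^*)$ is asymptotically normal with mean zero.*

We need four lemmas. A dot denotes the derivative at $\theta^*$ in a direction $\dot\theta$.

**Lemma 6.1.** *Under Condition 1.1, suppose that for every line $\xi$ through the origin and every even $m\ge2$*

$$
\sum_{k:\,0\ne w_k\in\xi}|w_k|^{m-2}\det(w_k,\dot w_k)=0.\tag{9}
$$

*Then $\dot\theta=0$.*

**Proof.** By Lemma 4.1 and (4), $h_{k-1}\dot h_k=h_k\dot h_{k-1}$ for most $k$. As $h$ has finitely many zeros, there are $2p$ consecutive positive indices on which $\dot h_k/h_k$ equals a constant $c$.

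The series $\sum_{k\ge1}(\dot h_k-ch_k)z^k$ has denominator $a^2$ and a numerator of degree at most $2p$. Its coefficients therefore satisfy a recursion of order $2p$, which can be run in both directions because $a_p\ne0$. So $\dot h_k=ch_k$ for all $k\ge1$, while $\dot h_0=0$.

Consequently $\det(w_k,\dot w_k)=0$ for $k\ne1$, and $\det(w_1,\dot w_1)=ch_1$. Equation (9) for the line of $w_1$ gives $c=0$. Thus $\dot b\,a=b\,\dot a$, and $a$ divides $\dot a$. Since $\deg\dot a\le\deg a$ and $\dot a(0)=0$, we get $\dot a=\dot b=0$. ∎

**Lemma 6.2.** *Under Conditions 1.1 and 1.2, $S$ is real analytic on $\mathbb R^2\times\Theta$. If $S(\cdot,\theta)\equiv0$, then $\theta=\theta^*$. If $\dot S\equiv0$ as a function of $u$, then $\dot\theta=0$.*

**Proof.** The $h_k(\theta)$ are polynomials in $\theta$. They decay geometrically in $k$, uniformly on a complex neighbourhood of each point of $\Theta$. So (2) is analytic. If $S(\cdot,\theta)\equiv0$, its Taylor expansion in $u$ gives (5), and Lemma 5.1 applies.

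Next,

$$
\dot S(u)=\tau\sum_{k,l}\Psi'\big(\langle u,h_lw_k\rangle\big)\,\langle u,\dot h_lw_k-h_l\dot w_k\rangle.\tag{10}
$$

If this vanishes identically, then for all even $m\ge2$

$$
\sum_{k,l}\langle u,h_lw_k\rangle^{m-1}\langle u,\dot h_lw_k-h_l\dot w_k\rangle=0.
$$

Apply Lemma 4.1 for each $u$ outside countably many lines, as in Step 1 of Lemma 5.1. These $u$ span $\mathbb R^2$, so for each $z\ne0$

$$
\sum_{h_lw_k=\pm z}\pm(\dot h_lw_k-h_l\dot w_k)=0,
$$

with corresponding signs. Taking the determinant with $z$ gives $\sum_{h_lw_k=\pm z}h_l^2\det(w_k,\dot w_k)=0$. Multiply by $|z|^{m-2}$, sum over the pairs $\pm z$ on a line $\xi$, and divide by $\sum_lh_l^m$. The result is (9). ∎

The next lemma is a version of Sontag's argument [18].

**Lemma 6.3.** *Let $F$ be real analytic on $\mathbb R^2\times O$, with $O\subset\mathbb R^n$ open. Almost every $(v_1,\dots,v_{n+1})$ has the following property: for every $x\in O$, if all $F(v_j,x)=0$, then $F(\cdot,x)\equiv0$.*

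**Proof.** Suppose that all $F(v_j,x)=0$ but $F(\cdot,x)\not\equiv0$. For each $j$, some partial derivative $F_j$ of $F$ in the first argument, possibly of order zero, satisfies $F_j(v_j,x)=0$ and $\nabla_vF_j(v_j,x)\ne0$. For each of the countably many choices of derivatives, these conditions define a manifold of codimension $n+1$ in the space of $(v_1,\dots,v_{n+1},x)$. It has dimension $2n+1$, so its projection to $\mathbb R^{2n+2}$ is null. ∎

Define

$$
V(u)=\sum_{k,l}\big(2\tau\,\Psi(\langle u,h_lw_k\rangle)\big)^{1/2}<\infty.
$$

**Lemma 6.4.** *Under Condition 1.2, $S_N$ and its first derivatives converge almost surely to those of $S$, uniformly on compact sets. For any finite set of frequencies, the variables $\sqrt N S_N(u,\theta^*)$ are jointly asymptotically normal with mean zero and standard deviations at most $2V(u)e^{V(u)^2/2}$.*

**Proof.** By the uniform ergodic theorem, $\varphi_N\to\varphi$ in $C^1$ on every ball, almost surely. Since $\varphi$ has no zeros, $L_N\to L$ in the same sense. The first assertion follows from $L_N(0)=L(0)=0$ and the geometric decay of $h_k(\theta)$ and its gradient.

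Let $\mathcal F_j=\sigma(\Delta Z_i:i\le j)$ and $P_j=\mathbb E[\,\cdot\,|\mathcal F_j]-\mathbb E[\,\cdot\,|\mathcal F_{j-1}]$. Consider a stationary, centred, square integrable causal function $\zeta_n$ of the noise, and put $\Delta(\zeta)=\sum_{k\ge0}\|P_0\zeta_k\|_2$. Orthogonality of martingale differences gives $\|\sum_{n=1}^N\zeta_n\|_2\le\sqrt N\Delta(\zeta)$. Hannan's theorem [19, 20] states that if $\zeta$ is real and $\Delta(\zeta)<\infty$, then $N^{-1/2}\sum_{n=1}^N\zeta_n$ is asymptotically centred normal, with standard deviation $\|\sum_kP_0\zeta_k\|_2\le\Delta(\zeta)$.

Take $\zeta_n(v)=e^{i\langle v,X_n\rangle}/\varphi(v)-1$. The exponential is a product of independent factors of modulus one, and $e^{it\Delta Z_0}$ has variance $1-e^{-2\tau\Psi(t)}\le2\tau\Psi(t)$. Hence

$$
\Delta(\zeta(v))\le e^{L(v)}\sum_k\big(2\tau\Psi(\langle v,w_k\rangle)\big)^{1/2}.
$$

Let $v$ run over the arguments of $L$ in (1) at $\theta=\theta^*$. Each has $L(v)\le V(u)^2/2$, so

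$$
\sum_v\Delta(\zeta(v))\le2V(u)e^{V(u)^2/2}.
$$

Write $e_N(v)$ for the sample mean of $\zeta_n(v)$. Since $S(u,\theta^*)=0$,

$$
S_N(u,\theta^*)=\sum_v\mp\log|1+e_N(v)|.
$$

We have $\sup_v|e_N(v)|\to0$ almost surely and $\mathbb E\sum_v|e_N(v)|^2=O(N^{-1})$. Replacing each logarithm by $\operatorname{Re}e_N(v)$ therefore costs $O_P(N^{-1})$. Hannan's theorem, applied to $\sum_v\mp\operatorname{Re}\zeta_n(v)$ and to linear combinations of such sums, completes the proof. ∎

**Proof of Theorem 6.1.** Apply Lemma 6.3 with $n=2p$ to $S(u,\theta)$ and to $\partial_\theta S(u,\theta^*)\dot\theta$. By Lemma 6.2, for almost every choice of frequencies, $\theta^*$ is the only common zero of the $S(v_j,\cdot)$ in $\Theta$, and $J$ has rank $2p$. Uniform convergence gives strong consistency.

For large $N$ the minimizer is interior, so $\partial_\theta\mathbf S_N(\hat\theta_N)^T\mathbf S_N(\hat\theta_N)=0$. By Lemma 6.4, $\partial_\theta\mathbf S_N(\hat\theta_N)\to J$ and

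$$
\mathbf S_N(\hat\theta_N)=\mathbf S_N(\theta^*)+(J+o(1))(\hat\theta_N-\theta^*).
$$

Solving for $\hat\theta_N-\theta^*$ and using the normal limit in Lemma 6.4 proves the theorem. ∎

## 7 Re-estimation at high frequencies. Comparison with the prediction error method

For an inverse stable system, the prediction error estimator has a positive definite asymptotic covariance matrix, recalled in [1]. It depends only on $\theta^*$, and so does not change with $\tau$. We show that the covariance of our second stage tends to zero with $\tau$, although it uses only blocks of length two.

**Condition 7.1.** We have $\sigma=0$, $\int|x|\,\nu(dx)<\infty$, and $\nu$ is absolutely continuous.

This covers the variance gamma process, CGMY processes with $Y<1$, and compound Poisson processes with a jump density of finite mean. The function $\Psi'(t)=\int x\sin(tx)\,\nu(dx)$ is then bounded, and tends to zero at infinity by the Riemann–Lebesgue lemma. In particular $\Psi(t)\le C|t|$, and $\Psi(t)=o(|t|)$ at infinity.

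**Theorem 7.1.** *Under Conditions 1.1, 1.2 and 7.1 there is a $K_0$, independent of $\tau$, such that the following holds for every $K\ge K_0$ and almost every $(v_1,\dots,v_{2p+1})$. With $U=1/\tau$ and $\tau$ small enough, $\sqrt N(\hat{\hat\theta}_N-\theta^*)$ converges in law to $\mathcal N(0,\Sigma_\tau)$, and*

$$
\Sigma_\tau\to0\qquad\text{as }\tau\to0.
$$

*If $\Psi(t)\le C|t|^\gamma$ for some $0<\gamma<1$, the choice $U=\tau^{-1/\gamma}$ gives $\Sigma_\tau=O(\tau^{2/\gamma-2})$.*

For CGMY noise with $0<Y<1$ we may take $\gamma=Y$. For variance gamma noise every $\gamma\in(0,1)$ is allowed, so every power of $\tau$ can be attained.

**Proof.** Put $u=Uw_i^\perp+v$ in (10), divide by $\tau U$, and let $U\to\infty$. The terms are dominated by a constant times $|\dot h_l||w_k|+|h_l||\dot w_k|$. Terms with $h_lw_k=0$ vanish, since $\Psi'(0)=0$. The other terms with $\det(w_i,w_k)\ne0$ tend to zero, since $\Psi'$ vanishes at infinity. With $\Psi_1(t)=\sum_l\Psi(h_lt)$ we obtain

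$$
\frac{\dot S(Uw_i^\perp+v)}{\tau U}\ \longrightarrow\ \ell_{i,v}(\dot\theta):=-\sum_{k:\,0\ne w_k\in\mathbb Rw_i}\Psi_1'(\langle v,w_k\rangle)\det(w_i,\dot w_k).\tag{11}
$$

The left side does not depend on $\tau$.

Suppose that $\ell_{i,v}(\dot\theta)=0$ for all $i$ and $v$. Write $w_k=t_kw_i$ in (11) and expand in $v$. The Taylor coefficients of $\Psi_1$ of even orders $m\ge2$ are nonzero, so $\sum_kt_k^{m-2}\det(w_k,\dot w_k)=0$. This is (9), and hence $\dot\theta=0$.

So there are $2p$ linearly independent functionals $\ell_{i_j,v_j}$. Their determinant is analytic in $(v_1,\dots,v_{2p})$ and not identically zero, hence nonzero almost everywhere. Put $K_0=\max_ji_j$. Fix frequencies for which this determinant is nonzero and Theorem 6.1 applies. By (2), the latter requirement does not depend on $\tau$.

Let $u_{ij}=Uw_i^\perp+v_j$, and let $J_\tau$ have rows $\partial_\theta S(u_{ij},\theta^*)$. By (11), its least singular value is at least $c\tau U$ for large $U$, with $c>0$.

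Fix a small $\tau$. Theorem 6.1 gives $\hat u_{ij}-u_{ij}=O_P(N^{-1/2})$. Since $S(\cdot,\theta^*)\equiv0$, we have $\partial_uS(\cdot,\theta^*)\equiv0$. Lemma 6.4 therefore gives $J_N\to J_\tau$ and

$$
S_N(\hat u_{ij},\hat\theta_N)=S_N(u_{ij},\theta^*)+\partial_\theta S(u_{ij},\theta^*)(\hat\theta_N-\theta^*)+o_P(N^{-1/2}).
$$

The error of the first stage cancels in the update, and

$$
\hat{\hat\theta}_N-\theta^*=-(J_\tau^TJ_\tau)^{-1}J_\tau^T\big(S_N(u_{ij},\theta^*)\big)_{ij}+o_P(N^{-1/2}).
$$

By Lemma 6.4 the limit law is normal, with

$$
\|\Sigma_\tau\|\le\frac{C}{(\tau U)^2}\max_{i,j}V(u_{ij})^2e^{V(u_{ij})^2}.
$$

If $U=1/\tau$, each $\tau\Psi(\langle u_{ij},h_lw_k\rangle)$ tends to zero and is at most $C|h_l||w_k|$. Dominated convergence gives $V(u_{ij})\to0$. If $\Psi(t)\le C|t|^\gamma$ and $U=\tau^{-1/\gamma}$, the same quantity is at most $C(|h_l||w_k|)^\gamma$. Then $V(u_{ij})$ stays bounded, while $(\tau U)^{-2}=\tau^{2/\gamma-2}$. ∎

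## 8 Blocks of length one. Application to CGMY systems

Example 2.2 uses a competing noise outside the CGMY family. Within that family, the law of a single output determines all $2p+4$ parameters.

**Theorem 8.1.** *Let $\theta^*$ satisfy Condition 1.1 and $b_p\ne0$, and let the noise be CGMY with $G\ne M$. Suppose that a system $\theta\in\Theta$, driven by any CGMY noise with the same $\tau$, gives $y_n$ the same law. Then $\theta=\theta^*$, and the parameters $C,G,M,Y$ of the two noises agree.*

**Proof.** Put $g_l=h_l(\theta)$, and mark the other objects of the second system by a tilde. Let

$$
R=C\big(M^Y\delta_{1/M}+G^Y\delta_{-1/G}\big),\qquad\pi=\sum_kD_{h_k}R.
$$

Here $R$ is the Rosiński measure [21] of the noise. For $m\ge2$, the $m$-th cumulant of $y_n$ is $\tau\,\Gamma(m-Y)\int x^m\pi(dx)$.

Along even $m$, this integral is asymptotic to $c_1c_2^m$ with $c_1,c_2>0$. Since $\Gamma(m-Y)/\Gamma(m-\tilde Y)\sim m^{\tilde Y-Y}$, we get $\tilde Y=Y$. The finite, compactly supported measures $x^2\pi$ and $x^2\tilde\pi$ then have the same moments, so

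$$
\sum_kD_{h_k}R=\sum_lD_{g_l}\tilde R.\tag{12}
$$

An atom common to $D_{h_k}R$ and $D_{g_l}\tilde R$ forces $g_l=ch_k$ for one of at most four constants $c$. By (12) such an $l$ exists for every large $k$, and it tends to infinity with $k$. Lemma 4.3 shows that $g$ has a nondegenerate tail of order $p$, and that there is a matching with line $\Lambda$.

By Corollary 4.1, for most $k$ the two atoms of $D_{h_k}R$ occur in no other term on the left of (12). On the right they occur only in the term with $(k,l)\in\Lambda$. Hence, for most $k$,

$$
D_{h_k}R=D_{g_l}\tilde R\qquad\text{for an integer }l\text{ with }(k,l)\in\Lambda.
$$

So $\Lambda$ contains lattice points above two consecutive values of $k$, and its slope is a positive integer. Exchanging the two sequences in Corollary 4.1 shows that the reciprocal slope is also an integer. Thus $\Lambda$ is a line $l=k+d$.

Since $G\ne M$, no dilation other than the identity preserves $R$. So there is just one $c$ with $R=D_c\tilde R$, and $g_{k+d}=ch_k$ for most $k$. A recurrence sequence that vanishes on arbitrarily long intervals is zero. Therefore $g_{k+d}=cf_k$ whenever $k+d\ge1$.

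Cancel the paired terms in (12), and note that $R$ and $\tilde R$ have the same total mass. If $d<0$, we get $\tilde R=R+\sum_{k=1}^{-d}D_{h_k}R$, which is impossible because $h_1\ne0$. If $d>0$, we get $R=\tilde R+\sum_{l=1}^dD_{g_l}\tilde R$, which is impossible because $g_d=cf_0=-cb_p/a_p\ne0$. Hence $d=0$, $\tilde R=R$ and $c=1$. Finally, $R$ and $Y$ determine $C,G,M$. ∎

## 9 Discussion

For a system satisfying Condition 1.1 and an unknown noise satisfying Condition 1.2, the shortest block length that guarantees identifiability is exactly two, whatever the order. Our estimators depend on the data only through the empirical distribution of the pairs. Theorems 6.1 and 7.1 remain valid for independent copies of $X_0$, by the ordinary central limit theorem and the bound $\|\zeta_0\|_2\le\Delta(\zeta)$. So a system of high order can be identified from many separate records of two samples each.

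The infinite product in the characteristic function of a block was noted in [1] as a computational weakness. Here the sums in (1) converge geometrically, together with their derivatives. Truncating them after a sufficiently large multiple of $\log N$ terms changes none of the limit statements.

We do not claim that the Cramér–Rao bound is attained. In Theorem 7.1 the system is held fixed and $N$ tends to infinity before $\tau$ tends to zero, so the result gives no guarantee at a given sample size. It remains open how the best accuracy obtainable from pairs depends on $p$, and which systems violating Condition 1.1 are still identifiable.

## Appendix: Common values of recurrence sequences

**Proof of Lemma 4.2.** Let $e$ be the largest degree of a $P_i$ with $|\lambda_i|=\rho$. Then

$$
f_k=k^e\rho^k\big(T_k+O(1/k)\big),\qquad T_k=\sum_i c_i\omega_i^k,\quad|\omega_i|=1,
$$

and $T$ is nondegenerate. The powers of $\omega=(\omega_i)$ are equidistributed in their closure, a compact group consisting of finitely many cosets of a torus. The analytic function $\sum c_iz_i$ does not vanish on a whole coset, since $T$ has finitely many zeros. Its zero set is therefore Haar null, and the upper density of $\{k:|T_k|\le\varepsilon\}$ tends to zero with $\varepsilon$.

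It follows that for each $\delta>0$ we have $\big|k^{-1}\log|f_k|-\log\rho\big|\le\delta$ for most $k$. A diagonal argument finishes the proof. ∎

**Proof of Lemma 4.3.** (i) Let $\Gamma$ be the multiplicative group generated by the roots of $f$ and $g$, and let $q$ be the order of its torsion subgroup. The group $\Gamma^q$ of $q$-th powers is torsion free. So a recurrence sequence with roots in $\Gamma^q$ is either zero or nondegenerate.

We thin out $E$, keeping the upper density positive. Discard the zeros of $f$, fix the residues of $k$ and $l$ modulo $q$, and keep one solution $l=s(k)$ for each $k$. Since $f$ is stable, $f$ minus a constant is nondegenerate. So $f$ takes each value at most $B(p+1)$ times, and we may assume that $s$ is injective.

On the chosen residue class, $g$ is nonzero and hence nondegenerate. By Lemma 4.2 there are $\gamma_1,\gamma_2>0$ with $\log|f_k|\sim-\gamma_1k$ and $\log|g_l|\sim-\gamma_2l$ outside exceptional sets of density zero. Discard the exceptional $k$. Since $g$ decays geometrically, we then have $s(k)=O(k)$. By injectivity, the $k$ for which $s(k)$ is exceptional also have density zero, and we discard them too. We are left with a set of upper density $\delta>0$ along which $s(k)/k\to\gamma=\gamma_1/\gamma_2$.

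Let $0<\varepsilon<\gamma$. By Dirichlet's approximation theorem there are coprime positive integers $\alpha',\beta'$ with $|\beta'\gamma-\alpha'|<\varepsilon$. For large $n$ and all remaining $k\le n$, the integer $\beta's(k)-\alpha'k$ has modulus at most $\varepsilon n$. Hence it takes some value at least $\delta/(3\varepsilon)$ times.

The corresponding points $(k,s(k))$ differ by integer multiples of $(\beta',\alpha')$ and are congruent modulo $q$. So they have the form $(k_0+\beta t,l_0+\alpha t)$, where $\beta=q\beta'$, $\alpha=q\alpha'$ and $(k_0,l_0)\in E$. The sequence

$$
t\mapsto g_{l_0+\alpha t}-cf_{k_0+\beta t}
$$

has roots in $\Gamma^q$, order at most $2p$, and at least $\delta/(3\varepsilon)$ zeros. For small $\varepsilon$ this number exceeds $B(2p)$, so the sequence vanishes identically.

(ii) The right side of (3) is nondegenerate of order $p$ as a sequence in $t$. So $g$ has order $p$, and we can write $g_l=\sum_iQ_i(l)\mu_i^l$ with

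$$
\mu_i^\alpha=\lambda_i^\beta,\qquad Q_i(l_0+\alpha t)\,\mu_i^{l_0}=c\,P_i(k_0+\beta t)\,\lambda_i^{k_0}.\tag{13}
$$

In particular $g$ is nondegenerate, and $\alpha/\beta$ is determined by the largest moduli of the roots of $f$ and $g$.

Consider a second matching, through $(k_1,l_1)$ and with factor $c_1$. Replacing $t$ by suitable multiples, we may assume that both matchings have the same $\alpha,\beta$, and hence the same pairing of roots. Comparing leading coefficients in (13) gives

$$
\mu_i^{l_1-l_0}=(c_1/c)\,\lambda_i^{k_1-k_0}.\tag{14}
$$

With $e=\beta(l_1-l_0)-\alpha(k_1-k_0)$, it follows that $\lambda_i^e=(c_1/c)^\alpha$ for all $i$. If $f$ has two distinct roots, nondegeneracy forces $e=0$, so the two lines coincide.

If $f$ has only one root, then $P_1$ and $Q_1$ have degree $p-1\ge1$. Let $x$ and $x'$ be the averages of their zeros. By (13), $(x'-l_j)/\alpha=(x-k_j)/\beta$ for $j=0,1$, and again $e=0$.

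(iii) The argument of (i), applied to the same points, also gives (3) with $(k_0-1,l_0-1)$ in place of $(k_0,l_0)$. By (14), $\mu_i=\lambda_i$ for all $i$. Since $0<|\lambda_i|<1$, (13) gives $\alpha=\beta$. With $d=l_0-k_0$, the polynomial identity in (13) becomes $Q_i(k+d)\lambda_i^d=cP_i(k)$. Hence $g_{k+d}=cf_k$ for all $k$. ∎
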